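\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title[Quasi--periodic Affine SDEs]
{Classification of Quasi--periodic Affine Stochastic Differential Equations:
a Gevrey Threshold for Almost Every Pair of Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Appleby, Cheng and Rodkina classified the almost sure behaviour of exponentially stable periodic linear equations under state--independent noise. We ask how far their classification extends to quasi--periodic equations. With two frequencies, it holds in every dimension if the coefficients are analytic on the torus. It also holds for coefficients of Gevrey order $s<2$ if the frequency ratio is of Roth type, as almost every ratio is. For each such ratio and each $s>2$, we construct an exponentially stable planar equation of Gevrey order $s$ whose solutions are made almost surely unbounded by an exponentially decaying noise. The case $s=2$ is left open. With $\nu+1$ frequencies of Roth type, the construction works for all $s>1+1/\nu$. The positive results follow from a deterministic theorem: under the same hypotheses, the upper growth rate at every phase equals the ergodic Lyapunov exponent.
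\end{abstract}

\maketitle

\section{Introduction}

In this paper we study the response of a stable linear differential equation with quasi--periodic coefficients to an external random force. The underlying equation is
\begin{equation}\label{eq.ode}
x'(t)=A(t)x(t),\quad t\geq 0,
\end{equation}
where $A$ is a bounded and continuous $d\times d$ matrix function. Its perturbation is
\begin{equation}\label{eq.sde}
dX(t)=A(t)X(t)\,dt+\sigma(t)\,dB(t),\quad t\geq 0;\quad X(0)=\xi\in\R^d,
\end{equation}
where $\sigma\in C([0,\infty);\R^{d\times r})$ is deterministic and $B$ is an $r$--dimensional standard Brownian motion.

For autonomous equations and monotone noise intensities, Chan and Williams~\cite{CW} identified $\sigma^2(t)\log t\to0$ as the condition which preserves convergence. Monotonicity was removed in~\cite{AGR}. Appleby, Cheng and Rodkina~\cite{ACR} then showed, for a constant stable matrix $A$, that one series formed from $\|\sigma\|$ decides whether $X$ tends to zero, is bounded without tending to zero, or is unbounded. They proved that the same series serves for every continuous periodic $A$ for which all solutions of \eqref{eq.ode} decay exponentially. Related results for nonlinear and Volterra equations appear in~\cite{ACR2,AL}.

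The periodic theorem rests on the Floquet representation, which can fail as soon as there are two frequencies, as the examples of Millionshchikov~\cite{Mil} and Herman~\cite{Her} show. We ask whether the classification fails with it. The issue is whether exponential decay from the initial time $0$ forces exponential decay uniformly in the initial time. For general bounded coefficients it does not, by a classical example of Perron~\cite{Per}, but his coefficients are not almost periodic. Conley and Miller~\cite{CM} gave an almost periodic equation which is asymptotically but not uniformly stable, but its solutions do not decay exponentially.

For two frequencies we find that the answer depends on smoothness. The classification holds for analytic coefficients, with no arithmetic condition. For almost every frequency ratio, it holds throughout the Gevrey classes $G^s$ with $s<2$, and fails for some equation in each class $G^s$ with $s>2$. The failure is severe. A stable periodic equation tolerates any noise of size $o(1/\sqrt{\log t})$. In our example, noise of size $e^{-\lambda_0t}$ makes the solution exponentially large along a sequence of times, with probability one.

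The positive result is a statement about products of matrices over an irrational rotation. By the subadditive ergodic theorem, such products grow at the Lyapunov rate $L$ for almost every phase. By a theorem of Furman~\cite{Fur}, they grow no faster at any phase. A given equation, however, corresponds to one phase, which may be exceptional; see \cite{FK,GS} for studies of exceptional phases and parameters. We prove that the \emph{upper} growth rate equals $L$ at every phase. The closest result known to us is due to Jitomirskaya and Liu~\cite[Corollary 2.12]{JL}. They obtain this equality for the almost Mathieu operator in its localisation regime, at generalised eigenvalues and at phases obeying a Diophantine condition. They also show that the lower growth rate can be smaller than $L$. Our theorem covers every invertible real analytic cocycle over an irrational rotation of the circle, at every phase.

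The index $s=2$ is already known to be critical for a different property, the continuity of $L$ as a function of the cocycle. See Klein~\cite{Kle}, Cheng, Ge, You and Zhou~\cite{CGYZ}, Ge, Wang, You and Zhao~\cite{GWYZ}, and the recent papers \cite{Wan,XZ}. Those results compare the phase averages of different cocycles, whereas we must control a single orbit of a single cocycle at all times. We borrow several tools from this literature, and credit them where they are used.

Section~\ref{sec.main} states and discusses the results. The theorem on matrix products is proved in Section~\ref{sec.key} and applied to \eqref{eq.sde} in Section~\ref{sec.pos}. The example is constructed in Section~\ref{sec.neg}.

\section{Discussion and Statement of Main Results}\label{sec.main}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The letter $K$ denotes a positive constant which may change from line to line. Let $\Psi$ be the matrix solution of \eqref{eq.ode} with $\Psi(0)=I$, and put
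\[
\Psi(t,u)=\Psi(t)\Psi(u)^{-1},\qquad \lambda(A)=\limsup_{t\to\infty}\frac1t\log\|\Psi(t)\|.
\]
Equation \eqref{eq.ode} is \emph{exponentially stable} if $\lambda(A)<0$. For $T$--periodic $A$, this is the hypothesis of \cite{ACR} that $\Psi(T)$ has spectral radius less than one. The equation is \emph{uniformly exponentially stable} if, for some $K,c>0$,
\begin{equation}\label{eq.ues}
\|\Psi(t,u)\|\leq Ke^{-c(t-u)},\quad t\geq u\geq0.
\end{equation}

Let $\T=\R/\Z$, and let $|x|_\T$ be the distance from $x\in\R^\nu$ to $\Z^\nu$ in the maximum norm. We say that $\alpha\in\R^\nu$ is of \emph{Roth type} if for each $\eta>0$ there is $c_\eta>0$ with
\begin{equation}\label{eq.roth}
|\ell\alpha|_\T\geq c_\eta|\ell|^{-(1+\eta)/\nu},\quad \ell\in\Z\setminus\{0\}.
\end{equation}
Almost every $\alpha$ is of Roth type, by the Borel--Cantelli lemma. When $\nu=1$, so is every real algebraic irrational, by Roth's theorem.

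For $s\geq1$, the Gevrey class $G^s$ consists of the smooth functions with $\sup\|\partial^\beta f\|\leq K^{|\beta|+1}(\beta!)^s$ for some $K$ and all multi--indices $\beta$. On a torus, $G^1$ is the analytic class, and $f\in G^s$ if and only if
\begin{equation}\label{eq.algebra}
\sum_\ell\|\hat f(\ell)\|e^{c|\ell|^{1/s}}<+\infty
\end{equation}
for some $c>0$. For fixed $c$, this sum is a translation invariant Banach algebra norm. We also use the standard facts that $G^s$ is preserved by composition with analytic maps, and contains bump functions when $s>1$.

Normalising one frequency to unity, we consider coefficients
\begin{equation}\label{eq.qp}
A(t)=F(t,t\alpha),\qquad F:\T\times\T^\nu\to\R^{d\times d},\quad\alpha\in\R^\nu.
\end{equation}

\subsection{Main results}
Define
\[
\theta_n^2=\int_n^{n+1}\|\sigma(u)\|_F^2\,du,\qquad
S(\epsilon)=\sum_{n=1}^\infty\theta_n\exp\left(-\frac{\epsilon^2}{2\theta_n^2}\right),
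\]
where terms with $\theta_n=0$ vanish. We say that \emph{the classification holds for $A$} if the following statements are true of \eqref{eq.sde} for all $r$, $\sigma$ and $\xi$.
\begin{itemize}
\item[(A)] If $S(\epsilon)<+\infty$ for all $\epsilon>0$, then $X(t)\to0$ a.s.
\item[(B)] If $S(\epsilon)$ is finite for some $\epsilon>0$ and infinite for others, then $c_1\leq\limsup_{t\to\infty}\|X(t)\|\leq c_2$ a.s., for constants $c_1,c_2\in(0,\infty)$ independent of $\xi$.
\item[(C)] If $S(\epsilon)=+\infty$ for all $\epsilon>0$, then $\limsup_{t\to\infty}\|X(t)\|=+\infty$ a.s.
\item[(D)] If $\theta_n\to0$, then $t^{-1}\int_0^t\|X(u)\|^2\,du\to0$ and $\liminf_{t\to\infty}\|X(t)\|=0$ a.s.
\end{itemize}
By \cite[Theorems 3, 4, 12 and 13]{ACR}, the classification holds for every constant or continuous periodic $A$ with $\lambda(A)<0$. We begin with an elementary observation, in the tradition of Perron's admissibility theorems, which shows what any extension requires.

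\begin{proposition}\label{prop.ues}
Let $A$ be bounded and continuous. The classification holds for $A$ if and only if \eqref{eq.ode} is uniformly exponentially stable.
\end{proposition}

Our first main result says that for two frequencies and sufficiently regular coefficients, the uniformity is automatic.

\begin{theorem}\label{theorem.pos}
Let $A$ be given by \eqref{eq.qp} with $\nu=1$ and any $d\geq1$. Suppose that either
\begin{itemize}
\item[(i)] $F$ is analytic and $\alpha$ is irrational; or
\item[(ii)] $F\in G^s$ for some $s\in(1,2)$, and $\alpha$ is of Roth type.
\end{itemize}
Then the following are equivalent:
\begin{itemize}
\item[(a)] $\lambda(A)<0$;
\item[(b)] equation \eqref{eq.ode} is uniformly exponentially stable;
\item[(c)] the classification holds for $A$.
\end{itemize}
\end{theorem}

The second shows that the number $2$ cannot be increased for any $\alpha$ of Roth type.

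\begin{theorem}\label{theorem.neg}
Let $\nu\geq1$, let $\alpha\in\R^\nu$ be of Roth type, and let $s>1+1/\nu$. There exist $\lambda_0>0$ and $F\in G^s(\T^{1+\nu};\R^{2\times2})$ such that $A$ given by \eqref{eq.qp} has the following properties.
\begin{itemize}
\item[(a)] $\lambda(A)=-\lambda_0$.
\item[(b)] If $\sigma(t)\sigma(t)^T\geq ce^{-2\lambda_0t}I$ for some $c>0$ and all $t\geq0$, then for every $\xi\in\R^2$ the solution of \eqref{eq.sde} obeys
\[
\limsup_{t\to\infty}\frac1t\log\|X(t)\|\geq\lambda_0,\quad\text{a.s.}
\]
\end{itemize}
In particular, statement (A) fails for $\sigma(t)=e^{-\lambda_0t}I$.
\end{theorem}

Thus every non--analytic Gevrey class contains a counterexample once enough frequencies are allowed. The dimension two is minimal, because the time averages of a scalar quasi--periodic function converge uniformly in the starting time. Moreover, no example can be destabilised by noise which decays faster than every exponential.

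\begin{proposition}
Let $A$ be bounded and continuous with $\lambda(A)<0$. If $\|\sigma(t)\|=O(e^{-bt})$ for some $b>\sup_t\|A(t)\|$, then $X(t)\to0$ a.s.
\end{proposition}
\begin{proof}
Since $\|\Psi(u)^{-1}\|\leq\exp(u\sup_t\|A(t)\|)$, the integral in
\begin{equation}\label{eq.voc}
X(t)=\Psi(t)\left(\xi+\int_0^t\Psi(u)^{-1}\sigma(u)\,dB(u)\right)
\end{equation}
is an $L^2$--bounded martingale. It therefore converges a.s., while $\Psi(t)\to0$.
\end{proof}

We do not decide the case $\nu=1$, $s=2$, nor the range $1\leq s\leq1+1/\nu$ when $\nu\geq2$. Non--analytic coefficients are treated only for $\alpha$ of Roth type.

\section{A Key Theorem}\label{sec.key}

For irrational $\alpha$ and continuous $C:\T\to GL(d,\R)$, write
\[
C_n(x)=C(x+(n-1)\alpha)\cdots C(x),\qquad \Gamma_n=\int_\T\log\|C_n(x)\|\,dx,
\]
and let $L(C)=\lim_n\Gamma_n/n=\inf_n\Gamma_n/n$. Furman's theorem on continuous subadditive sequences over uniquely ergodic systems \cite[Theorem 1]{Fur} gives
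\begin{equation}\label{eq.furman}
\lim_{n\to\infty}\frac1n\max_{x\in\T}\log\|C_n(x)\|=L(C).
\end{equation}

\begin{theorem}\label{theorem.key}
Let $C:\T\to GL(d,\R)$. Suppose that either (i) $C$ is analytic and $\alpha$ is irrational, or (ii) $C\in G^s$ with $1<s<2$ and $\alpha$ is of Roth type. Then
\[
\limsup_{n\to\infty}\frac1n\log\|C_n(x)\|=L(C)\quad\text{for every }x\in\T.
\]
\end{theorem}

\subsection{Organisation of the proof}
Suppose that the conclusion fails. Translating $x$ and multiplying $C$ by a constant, we may assume that for some $\delta\in(0,1)$
\begin{equation}\label{eq.contra}
L(C)=0,\qquad\|C_n(0)\|\leq Ke^{-\delta n},\quad n\geq0.
\end{equation}
Let $0=L_1\geq\dots\geq L_d$ be the Lyapunov exponents of $C$, and let $m$ of them be zero. If $m=d$, unique ergodicity gives $n^{-1}\log|\det C_n(0)|\to0$, contrary to \eqref{eq.contra}. If $m<d$, the exterior power $\wedge^mC$ has the same regularity as $C$ and also obeys \eqref{eq.contra}. Its two largest exponents are $0$ and $L_{m+1}<0$. Replacing $C$ by $\wedge^mC$, and applying \eqref{eq.furman} to the second exterior power, we may assume that for some $\gamma>0$
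\begin{equation}\label{eq.gap}
\max_x\|\wedge^2C_n(x)\|\leq e^{-\gamma n}\quad\text{for all large }n.
\end{equation}
Fix $M\geq1$ with $\|C(x)^{\pm1}\|\leq e^{M-1}$ on $\T$. Throughout this section $N$ is a large power of two, and constants do not depend on $N$.

We approximate $\log\|C_N\|$ by a subharmonic function on a strip, and show that its Riesz mass is $O(N)$. This is immediate in case (i), and is the step which needs $s<2$ in case (ii). We then use \eqref{eq.contra} to split the product at $0$ into as many exponentially small factors as we please. This produces an arbitrarily large mass near each of at least $N/8$ separated points, which is a contradiction.

\subsection{Preliminary estimates}
The first lemma adapts the large deviation method of Bourgain and Goldstein~\cite{BG} and the avalanche principle of Goldstein and Schlag~\cite{GoS}.

\begin{lemma}\label{lemma.rate}
In case (ii), $\sup_N\Gamma_N<+\infty$.
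\end{lemma}
\begin{proof}
Put $\epsilon=\gamma/15$. We first show that
\begin{equation}\label{eq.ldt}
\operatorname{meas}\{x\in\T:|\log\|C_N(x)\||>\epsilon N\}\leq KN^{-2}.
\end{equation}
The function $f=\|C_N\|_F^2$ has norm at most $e^{KN}$ in the algebra \eqref{eq.algebra}, and $f\geq e^{-2MN}$. Truncating its Fourier series at a suitable degree $O(N^s)$ therefore gives a trigonometric polynomial $\tilde f$ with $f/2\leq\tilde f\leq2f$. Let $w=\frac12\log\tilde f$. Then
\[
|w-\log\|C_N\||\leq K,\qquad|w(x+\alpha)-w(x)|\leq K.
\]
Up to a constant, $2w$ is a sum of $O(N^s)$ functions $\log|e^{2\pi ix}-z|$. For $\ell\neq0$, each has $\ell$--th Fourier coefficient at most $1/(2|\ell|)$ in modulus.

Let $\tilde w(x)=Q^{-1}\sum_{j=0}^{Q-1}w(x+j\alpha)$, where $Q=\lfloor c_0N\rfloor$ and $c_0>0$ is so small that $|\tilde w-w|\leq\epsilon N/3$. For $\ell\neq0$, the $\ell$--th coefficient of $\tilde w$ is bounded by
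\[
KN^s|\ell|^{-1}b_\ell,\qquad b_\ell=\min\{1,(Q|\ell\alpha|_\T)^{-1}\}.
\]
Choose $p>2$ with $p(1-s/2)\geq2$, and let $p'$ be its conjugate exponent. Choose $\eta>0$ so small that $b:=p'/(1+2\eta)\geq1$ and $1/(1+2\eta)\geq s/2$. By \eqref{eq.roth}, the points $\ell\alpha$ with $R\leq|\ell|<2R$, together with $0$, are at least $R^{-1-\eta}/K$ apart. Hence, with $Z=KR^{1+\eta}/Q$,
\[
\sum_{R\leq|\ell|<2R}b_\ell^{p'}\leq2\sum_{j\geq1}\min\{1,Z/j\}^{p'}\leq K\min\{Z,Z^{p'}\}\leq KZ^b.
\]
As $(1+\eta)b<p'$, summation over $R=1,2,4,\dots$ gives $\sum_{\ell\neq0}(b_\ell/|\ell|)^{p'}\leq KQ^{-b}$. By the Hausdorff--Young inequality,
\[
\Big\|\tilde w-\int_\T w\Big\|_{L^p}\leq KN^sQ^{-1/(1+2\eta)}\leq KN^{s/2}.
\]
Since $\int_\T w=\Gamma_N+O(1)=o(N)$, Markov's inequality yields \eqref{eq.ldt}.

Now let $G_i=C_N(x+iN\alpha)$ and $H_i=G_i/\|G_i\|$ for $0\leq i\leq3$. Apply \eqref{eq.ldt} at $N$ and $2N$, and use \eqref{eq.gap}. Outside a set of measure $KN^{-2}$ we have $\|H_{i+1}H_i\|\geq e^{-4\epsilon N}$, and the second singular value of each $H_i$ is at most $e^{-13\epsilon N}$. Thus $H_i$ is within $e^{-13\epsilon N}$ of a matrix of rank one and norm one. For matrices of that kind, the two quantities
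\[
\|H_3H_2H_1H_0\|\quad\text{and}\quad\|H_3H_2\|\,\|H_2H_1\|\,\|H_1H_0\|
\]
are equal. For our matrices they therefore differ by $O(e^{-13\epsilon N})$, while the second is at least $e^{-12\epsilon N}$. Taking logarithms,
\[
\log\|G_3G_2G_1G_0\|-\sum_{i=0}^2\log\|G_{i+1}G_i\|+\log\|G_1\|+\log\|G_2\|=O(e^{-\epsilon N}).
\]
On the exceptional set the left side is $O(N)$. Integration gives
\[
|\Gamma_{4N}-3\Gamma_{2N}+2\Gamma_N|\leq K/N.
\]
So $\psi_N=(\Gamma_{2N}-\Gamma_N)/N$ obeys $|\psi_{2N}-\psi_N|\leq K/N^2$. Since $\psi_N\to0$, we get $|\psi_N|\leq K/N^2$. Hence $|\Gamma_{2N}-\Gamma_N|\leq K/N$, which is summable over the powers of two.
\end{proof}

The next lemma combines polynomial approximation of Gevrey cocycles, as in~\cite{Kle}, with convexity in the imaginary part of the phase, as in~\cite{Avi}. Strips are regarded as subsets of the cylinder $\mathbb{C}/\Z$.

\begin{lemma}\label{lemma.mass}
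There are constants $K,K_0$, numbers $h_N$ with $Nh_N\to\infty$, and matrix functions $C^{[N]}$ holomorphic near $\Sigma_N=\{|\operatorname{Im}z|\leq h_N\}$, such that for large $N$:
\begin{itemize}
\item[(a)] $\|C^{[N]}(z)^{\pm1}\|\leq e^M$ and $\|(C^{[N]})'(z)\|\leq K$ on $\Sigma_N$;
\item[(b)] $\|C^{[N]}_j(x)-C_j(x)\|\leq e^{-2MN}$ for real $x$ and $0\leq j\leq N$;
\item[(c)] the Riesz measure $\mu_N=\frac1{2\pi}\Delta v_N$ of the subharmonic function $v_N=\log\|C^{[N]}_N\|$ obeys $\mu_N\{|\operatorname{Im}z|\leq h_N/2\}\leq K_0N$.
\end{itemize}
\end{lemma}
\begin{proof}
In case (i), take $C^{[N]}=C$ and let $h_N$ be a small constant. Then (a) and (b) are clear.

In case (ii), choose $c>0$ with $\sum\|\hat C(\ell)\|e^{2c|\ell|^{1/s}}<\infty$, and put $b=10M/c$. Let $C^{[N]}$ be the Fourier sum of $C$ over $|\ell|\leq(bN)^s$, and let $h_N=c(bN)^{1-s}/(2\pi)$. For these $\ell$ we have $2\pi|\ell|h_N\leq c|\ell|^{1/s}$. This gives the derivative bound in (a), and also
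\begin{equation}\label{eq.trunc}
\sup_{\R}\|C-C^{[N]}\|+\sup_{\Sigma_{2N}}\|C^{[2N]}-C^{[N]}\|\leq Ke^{-10MN}.
\end{equation}
The rest of (a) follows because $h_N\to0$, and (b) follows by telescoping the products.

In both cases $J_N(y)=N^{-1}\int_\T v_N(x+iy)\,dx$ is even and convex, and
\[
J_N(h_N)-J_N(0)=\frac\pi N\int_{\Sigma_N}(h_N-|\operatorname{Im}z|)\,d\mu_N(z).
\]
By (b) and $\|C_N\|\geq e^{-MN}$,
\begin{equation}\label{eq.J0}
|NJ_N(0)-\Gamma_N|\leq2e^{-N}.
\end{equation}
Since $\Gamma_N\geq NL(C)=0$, part (c) follows once we show that $J_N(h_N)\leq Kh_N$. In case (i) this holds because $J_N\leq M$.

In case (ii), \eqref{eq.trunc} shows that on $\Sigma_{2N}$ the products $C^{[2N]}_{2N}$ and $C^{[N]}_{2N}$ differ by at most $KNe^{-8MN}$. Their norms are at least $e^{-2MN}$. Splitting $C^{[N]}_{2N}$ into two halves, we get
\[
J_{2N}(h_{2N})\leq J_N(h_{2N})+e^{-N}.
\]
Lemma~\ref{lemma.rate} and \eqref{eq.J0} give $J_N(0)\leq K/N$. Convexity of $J_N$ on $[0,h_N]$ now yields
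\[
\frac{J_{2N}(h_{2N})}{h_{2N}}\leq\frac{J_N(h_N)}{h_N}+\frac K{Nh_{2N}}\leq\frac{J_N(h_N)}{h_N}+KN^{s-2}.
\]
As $s<2$, the last term is summable over the powers of two.
\end{proof}

\begin{lemma}\label{lemma.flat}
We have $v_N\leq o(N)$ uniformly on $\{|\operatorname{Im}z|\leq1/N\}$. Moreover, for each integer $p\geq1$ there is $\kappa>0$ such that, for all large $N$,
\[
v_N(z)\leq-p\kappa N\quad\text{whenever }|z+j\alpha|\leq e^{-\kappa N}\text{ for some integer }0\leq j\leq N/2.
\]
\end{lemma}
\begin{proof}
Given $\epsilon>0$, use \eqref{eq.furman} to choose $m$ with $\|C_m\|\leq e^{\epsilon m}$ on $\T$. By Lemma~\ref{lemma.mass}, $\|C^{[N]}_m(z)\|\leq e^{2\epsilon m}$ for $|\operatorname{Im}z|\leq1/N$ and $N$ large. Hence $\|C^{[N]}_j(z)\|\leq e^{2\epsilon N+Mm}$ there, for $j\leq N$. As $\epsilon$ is arbitrary, this and the product rule give
\begin{equation}\label{eq.subexp}
\|C^{[N]}_j(z)\|+\|(C^{[N]}_j)'(z)\|\leq e^{o(N)},\quad0\leq j\leq N,\quad|\operatorname{Im}z|\leq1/N.
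\end{equation}

Put $\rho=\delta/(2M)$ and $\kappa=\delta\rho^p/4$. Let $t_0=0$, and let $t_i=\lfloor\rho^{p+1-i}N/2\rfloor$ for $1\leq i\leq p+1$. By \eqref{eq.contra},
\[
\|C_{t_i-t_{i-1}}(t_{i-1}\alpha)\|=\|C_{t_i}(0)C_{t_{i-1}}(0)^{-1}\|\leq Ke^{-\delta t_i+Mt_{i-1}}\leq Ke^{-\kappa N}.
\]
By Lemma~\ref{lemma.mass}(b) and \eqref{eq.subexp}, each of the $p+1$ blocks $C^{[N]}_{t_i-t_{i-1}}(z+t_{i-1}\alpha)$ has norm at most $e^{-\kappa N+o(N)}$ when $|z|\leq e^{-\kappa N}$. Their product $C^{[N]}_{N/2}(z)$ therefore has norm at most $e^{-(p+1)\kappa N+o(N)}$ on this disc. Finally, write
\[
C^{[N]}_N(z)=C^{[N]}_{N/2-j}(z+(j+N/2)\alpha)\,C^{[N]}_{N/2}(z+j\alpha)\,C^{[N]}_j(z),
\]
and apply \eqref{eq.subexp} to the two outer factors.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem.key}}
Fix an integer $p>8K_0+1$. Take $\kappa$ from Lemma~\ref{lemma.flat}, and put $\epsilon=\kappa/5$. Let $q$ be a large continued fraction denominator of $\alpha$, so that $|j\alpha|_\T>1/(2q)$ for $0<j<q$. Choose $N$ with $2q\leq N<4q$. The closed discs $\mathcal D_j$ with centres $-j\alpha$ and radius $R=1/(2N)$, for $0\leq j<q$, are disjoint and lie in $\{|\operatorname{Im}z|\leq h_N/2\}$.

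On $\T$ we have $v_N\leq o(N)$, and $\int_\T v_N\geq-1$ by \eqref{eq.J0}. So $\{x\in\T:v_N(x)<-\epsilon N\}$ has measure $o(1)$. The $q$ intervals $|x+j\alpha|\leq R/2$ have total length greater than $1/8$. Therefore at least half of them contain a point $y_j$ with $v_N(y_j)\geq-\epsilon N$.

Fix such a $j$, and let $\bar v(t)$ be the mean of $v_N$ over the circle of radius $t$ about $-j\alpha$. The function $\epsilon N-v_N$ is non--negative and superharmonic on $\mathcal D_j$. The normalised Poisson kernel of $\mathcal D_j$ at $y_j$ is at least $1/3$. Hence
\[
2\epsilon N\geq\epsilon N-v_N(y_j)\geq\tfrac13(\epsilon N-\bar v(R)),
\]
so that $\bar v(R)\geq-\kappa N$. By Lemma~\ref{lemma.flat} and Jensen's formula,
\[
(p-1)\kappa N\leq\bar v(R)-\bar v(e^{-\kappa N})
=\int_{e^{-\kappa N}}^R\mu_N\{|z+j\alpha|\leq t\}\,\frac{dt}t\leq\kappa N\mu_N(\mathcal D_j).
\]
Summing over these $j$ and using Lemma~\ref{lemma.mass}(c), we obtain
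\[
K_0N\geq(p-1)q/2\geq(p-1)N/8,
\]
contrary to the choice of $p$. \qed

\section{Proofs of Proposition~\ref{prop.ues} and Theorem~\ref{theorem.pos}}\label{sec.pos}

\subsection{Proof of Proposition~\ref{prop.ues}}
Suppose that \eqref{eq.ues} holds. We use the comparison made in \cite{ACR}. Let $dY=-Y\,dt+\sigma\,dB$ with $Y(0)=0$, so that (A)--(D) are true of $Y$. Variation of constants, applied to $X-Y$, gives
\begin{align*}
X(t)&=\Psi(t)\xi+Y(t)+\int_0^t\Psi(t,u)(I+A(u))Y(u)\,du,\\
Y(t)&=X(t)-e^{-t}\xi-\int_0^te^{-(t-u)}(I+A(u))X(u)\,du.
\end{align*}
Hence, with $K$ depending only on $A$,
\[
K^{-1}\limsup_{t\to\infty}\|Y(t)\|\leq\limsup_{t\to\infty}\|X(t)\|\leq K\limsup_{t\to\infty}\|Y(t)\|.
\]
This proves (A)--(C). Young's convolution inequality gives $\int_0^t\|X\|^2\leq K(\|\xi\|^2+\int_0^t\|Y\|^2)$, which proves (D).

Conversely, suppose that \eqref{eq.ues} fails. Then for each $m$ there are arbitrarily large integers $n$ with $\|\Psi(n,n-j)\|\geq1/2$ for all $j=1,\dots,m$. Indeed, otherwise we could step back from every large integer by at most $m$ while gaining a factor $1/2$, and iteration would give \eqref{eq.ues}.

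Choose such an integer $n_k$ for each $m=2^k$, with the intervals $[n_k-2^k,n_k]$ at least two units apart. Let $\sigma=2^{-k/2}I$ on the $k$--th interval. Let it fall linearly to zero within one unit on each side, and vanish elsewhere. Then
\[
S(\epsilon)\leq\sqrt d\sum_k(2^k+2)\exp\left(-\epsilon^22^k/(2d)\right)<+\infty\quad\text{for all }\epsilon>0.
\]
For $\xi=0$, however, \eqref{eq.voc} and the boundedness of $A$ give
\[
\mathbb E\|X(n_k)\|^2\geq2^{-k}\int_{n_k-2^k}^{n_k}\|\Psi(n_k,u)\|^2\,du\geq1/K.
\]
Gaussian vectors which tend to zero a.s.\ also do so in mean square. Hence (A) fails. \qed

\subsection{Proof of Theorem~\ref{theorem.pos}}
By Proposition~\ref{prop.ues}, we need only show that (a) implies (b). Let $C(x)=Z(1,x)$, where $\partial_tZ=F(t,x+t\alpha)Z$ and $Z(0,x)=I$. This is a linear equation with continuous coefficients in the Banach algebra \eqref{eq.algebra}, for a suitable $c$. So $C$ has the same regularity as $F$, and its values are invertible. Also $\Psi(m+n,m)=C_n(m\alpha)$ for integers $m,n\geq0$. Theorem~\ref{theorem.key} at $x=0$ gives $L(C)=\lambda(A)<0$. Now \eqref{eq.furman} and the boundedness of $A$ give \eqref{eq.ues}. \qed

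\section{Proof of Theorem~\ref{theorem.neg}}\label{sec.neg}

\subsection{Organisation of the proof}
For $g>0$ and $t\in\R$, put
\[
D(g)=\begin{pmatrix}g&0\\0&1/g\end{pmatrix},\quad
U(t)=\begin{pmatrix}1&t\\0&1\end{pmatrix},\quad
V(t)=\begin{pmatrix}1&0\\t&1\end{pmatrix}.
\]
We shall use the identities
\begin{gather}
D(g)U(t)=U(g^2t)D(g),\qquad D(g)V(t)=V(t/g^2)D(g),\label{eq.comm}\\
V(1/g)D(g)U(-1/g)=\begin{pmatrix}g&-1\\1&0\end{pmatrix}.\label{eq.desing}
\end{gather}
We choose scalar functions $g_k$ which are exponentially small at a roughly geometric sequence of times along the orbit of $0$. The matrices $D(g_k)$ are then very large at these points, but \eqref{eq.desing} shows that shears can remove the large entry. By \eqref{eq.comm}, the shears decay as they are transported along the orbit, and so can be cut off at little cost. The resulting cocycles converge in $G^s$.

The use of successive conjugations goes back to Anosov and Katok~\cite{AK}. The idea of hiding modifications near a flat critical point is from Wang and You~\cite{WY} and from \cite{GWYZ}, both of which build on Young~\cite{You}.

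\subsection{Preliminary estimates}
Since $s>1+1/\nu$, we can fix $s_0\in(1,s)$ and $\eta\in(0,1/4)$ with
\begin{equation}\label{eq.omega}
\omega:=\frac{(1+\eta)/\nu+3\eta}{s-s_0}<1-2\eta.
\end{equation}
Put $\eta_0=\eta/10$. Fix $\chi\in G^{s_0}(\R^\nu;[0,1])$, supported in $(-1,1)^\nu$ and equal to one on $[-1/2,1/2]^\nu$. Let $a_0$ be an integer, sufficiently large in terms of $\alpha$ and these choices. Up to the end of Lemma~\ref{lemma.conv}, the constants $K$ are independent of $a_0$ and $k$. For $k\geq1$, set
\[
a_k=100^ka_0,\qquad m_k=100a_k,\qquad r_k=a_k^{-(1+\eta)/\nu},\qquad R_k=a_k^{1+\eta/2}.
\]
For $a_0$ large we have $R_k\geq23m_k$, and \eqref{eq.roth} with exponent $\eta_0$ gives
\begin{equation}\label{eq.return}
|\ell\alpha|_\T>4r_k,\quad0<|\ell|\leq R_k.
\end{equation}

Dirichlet's theorem provides $1\leq q\leq10m_k$ with $|q\alpha|_\T\leq Km_k^{-1/\nu}$. By \eqref{eq.roth}, $q\geq m_k^{1-o(1)}$ as $m_k\to\infty$. Let $n_k$ be the least multiple of $q$ which is at least $10m_k$. Then, for $a_0$ large,
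\begin{equation}\label{eq.nk}
10m_k\leq n_k\leq20m_k,\qquad|n_k\alpha|_\T\leq a_k^{-(1-\eta_0)/\nu}.
\end{equation}
Let $E_k\subset\T^\nu$ be the union of the cubes $|x|_\T\leq r_k$ and $|x-n_k\alpha|_\T\leq r_k$. These cubes are disjoint by \eqref{eq.return}. Put $w_k=\sum_{j=1}^ka_j\mathbf 1_{E_j}$, and note that $w_k\leq\frac{100}{99}a_k$.

\begin{lemma}\label{lemma.sep}
\begin{itemize}
\item[(a)] If $1\leq j\leq k$ and $0<|i|\leq3m_j$, then $(E_k+i\alpha)\cap E_j=\emptyset$.
\item[(b)] If $x\in E_k$ and $m\geq0$, then $\sum_{i=1}^mw_k(x\pm i\alpha)\leq m/10$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that (a) fails. Then $|\ell\alpha|_\T\leq2r_j$ for some $\ell=n+i-n'$, with $n\in\{0,n_k\}$ and $n'\in\{0,n_j\}$. By \eqref{eq.nk}, $0<|\ell|\leq23m_k$ and $0<|i-n'|\leq23m_j$. By \eqref{eq.return}, $|\ell|>R_j\geq23m_j$. It follows that $n=n_k$ and $23m_k>R_j$. Therefore
\[
|(i-n')\alpha|_\T\leq2r_j+|n_k\alpha|_\T\leq2r_j+KR_j^{-(1-\eta_0)/\nu}\leq Ka_j^{-(1+3\eta_0)/\nu}.
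\]
By \eqref{eq.roth}, the left side is at least $a_j^{-(1+\eta_0)/\nu}/K$. This is impossible for $a_0$ large.

By (a), the set $E_j$ contributes to the sum in (b) only if $a_j<m/300$. By \eqref{eq.return}, it is visited at most $2(1+m/R_j)$ times. So the sum is at most
\[
2\cdot\frac{100}{99}\cdot\frac m{300}+2m\sum_{j\geq1}a_j^{-\eta/2}\leq\frac m{10}.\qedhere
\]
\end{proof}

\subsection{Construction of the cocycle}
Using local coordinates on the two cubes, define
\begin{gather*}
\phi_k(x)=a_k\chi(x/r_k)+a_k\chi((x-n_k\alpha)/r_k),\\
g_0=e,\qquad g_k=\exp(1-\phi_1-\dots-\phi_k),\qquad\tau_k=1/g_k-1/g_{k-1}.
\end{gather*}
Both $\phi_k$ and $\tau_k$ are supported in the interior of $E_k$. Let $\Pi^\pm_{k,m}(x)=\prod_{i=1}^mg_k(x\pm i\alpha)$. Since $e^{1-w_k}\leq g_k\leq e$, Lemma~\ref{lemma.sep}(b) gives
\begin{equation}\label{eq.Pi}
e^{0.9m}\leq\Pi^\pm_{k,m}(x)\leq e^m,\quad x\in E_k,\quad m\geq0.
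\end{equation}
For $x\in E_k$ and $0\leq m<m_k$, set
\[
P_k(x-m\alpha)=U\left(\frac{\tau_k(x)}{\Pi^-_{k,m}(x)^2}\right),\qquad
P_k(x+(m+1)\alpha)=V\left(\frac{\tau_k(x)}{\Pi^+_{k,m}(x)^2}\right),
\]
and let $P_k=I$ elsewhere. By Lemma~\ref{lemma.sep}(a), the sets $E_k+i\alpha$ with $-m_k\leq i\leq m_k+1$ are disjoint. So $P_k$ is well defined and smooth. Finally, put $W_0=I$, $W_k=P_1\cdots P_k$, and
\[
C^{(k)}(x)=W_k(x+\alpha)D(g_k(x))W_k(x)^{-1}.
\]

\begin{lemma}\label{lemma.conv}
We have $\|W_k^{\pm1}\|\leq e^{5a_k}$, and $C^{(k)}=C^{(k-1)}$ outside the three sets $E_k$ and $E_k\pm m_k\alpha$. The sequence $C^{(k)}$ converges uniformly to a map $C\in G^s(\T^\nu;SL(2,\R))$.
\end{lemma}
\begin{proof}
\emph{Step 1: the differences.} Let $x\in E_k$ and $j\leq k$. Then $P_j(x)=U(\tau_j(x))$ and $P_j(x+\alpha)=V(\tau_j(x))$. If $x\in E_j$, this is the definition. If not, both sides of each equation are $I$, by Lemma~\ref{lemma.sep}(a). Since $\tau_1+\dots+\tau_l=1/g_l-1/e$, identity \eqref{eq.desing} gives
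\begin{equation}\label{eq.onE}
C^{(l)}(x)=V(-1/e)\begin{pmatrix}g_l(x)&-1\\1&0\end{pmatrix}U(1/e),\quad x\in E_k,\quad l\in\{k-1,k\}.
\end{equation}
If $y\notin E_k$, then $g_k(y)=g_{k-1}(y)$, so
\begin{equation}\label{eq.offE}
C^{(k)}(y)-C^{(k-1)}(y)=W_{k-1}(y+\alpha)H(y)W_{k-1}(y)^{-1},
\end{equation}
where $H(y)=P_k(y+\alpha)D(g_k(y))P_k(y)^{-1}-D(g_k(y))$. By \eqref{eq.comm}, $H(y)=0$ unless $y=x\pm m_k\alpha$ with $x\in E_k$. In these two cases $H(y)$ equals, respectively,
\begin{equation}\label{eq.ends}
\left\{V\left(\frac{-\tau_k(x)}{\Pi^+_{k,m_k}(x)^2}\right)-I\right\}D(g_k(y)),\qquad
D(g_k(y))\left\{U\left(\frac{\tau_k(x)}{\Pi^-_{k,m_k}(x)^2}\right)-I\right\}.
\end{equation}

\emph{Step 2: bounds on derivatives.} Put $\delta_k=r_ka_k^{-3\eta}$ and
\[
[f]_k(x)=\sum_\beta\frac{\delta_k^{|\beta|}\|\partial^\beta f(x)\|}{(\beta!)^{s_0}}.
\]
This quantity is non--increasing in $k$. By Leibniz's rule it is submultiplicative at each $x$, so $[e^f]_k\leq e^{[f]_k}$. For $j\leq k$ we have $\delta_k/r_j\leq a_k^{-3\eta}$. Hence the terms with $\beta\neq0$ in $[\phi_j]_k(x)$ sum to at most $Ka_k^{-3\eta}a_j\mathbf 1_{E_j}(x)$. Factoring out the value at $x$, we obtain
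\begin{equation}\label{eq.gk}
[g_l^{\pm1}]_k(x)\leq g_l(x)^{\pm1}\exp\left(Ka_k^{-3\eta}w_k(x)\right),\quad l\leq k.
\end{equation}
For $a_0$ large, it follows that $[g_l]_k\leq e^{1+w_k}$ and $[1/g_l]_k\leq e^{-1+2w_k}$. Therefore
\[
[\tau_k]_k\leq e^{3a_k},\qquad[D(g_k)]_k\leq e^{3a_k},\qquad[1/\Pi^\pm_{k,m}]_k\leq e^{-0.8m}\text{ on }E_k,
\]
where the last bound uses Lemma~\ref{lemma.sep}(b). Thus $[P_k^{\pm1}]_k\leq e^{4a_k}$ and $[W_k^{\pm1}]_k\leq e^{5a_k}$ everywhere.

\emph{Step 3: convergence.} On $E_k\pm m_k\alpha$, \eqref{eq.offE} and \eqref{eq.ends} now give
\[
[C^{(k)}-C^{(k-1)}]_k\leq\exp(10a_{k-1}+6a_k-1.6m_k)\leq e^{-a_k}.
\]
To deal with $E_k$, let $k$ be large, and let $j$ be the largest index with $a_j\leq a_k^{1-2\eta}$. Then $1\leq j<k$, and by \eqref{eq.nk}
\[
r_j\geq a_k^{-(1-\eta)/\nu}\geq2(|n_k\alpha|_\T+r_k).
\]
So $\phi_j=a_j\geq a_k^{1-2\eta}/100$ on $E_k$. By \eqref{eq.gk}, for $l\in\{k-1,k\}$,
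\[
[g_l]_k\leq\exp\left(1-a_k^{1-2\eta}/100+Ka_k^{1-3\eta}\right)\quad\text{on }E_k.
\]
In view of \eqref{eq.onE}, for all large $k$ we have
\[
[C^{(k)}-C^{(k-1)}]_k\leq\exp(-a_k^{1-2\eta}/200)\quad\text{on }\T^\nu.
\]
The inequality $t^n/n!\leq e^t$, with $t=\delta_k^{-1/(s-s_0)}=a_k^\omega$, shows that
\[
\sup_{\beta,x}\frac{\|\partial^\beta f(x)\|}{(\beta!)^s}\leq\exp\left(\nu(s-s_0)a_k^\omega\right)\sup_x[f]_k(x).
\]
The left side is a complete norm, and is finite for each $C^{(k)}$. By \eqref{eq.omega}, the differences $C^{(k)}-C^{(k-1)}$ are summable in this norm.
\end{proof}

\subsection{Growth along the orbit of zero}
For integers $v>u\geq0$, write $\Phi(v,u)=C((v-1)\alpha)\cdots C(u\alpha)$. Let
\[
\Lambda=\limsup_{n\to\infty}\frac1n\log\|\Phi(n,0)\|,\qquad\lambda_0=5\cdot10^{-7}.
\]

\begin{lemma}\label{lemma.orbit}
For infinitely many $n$ there is an integer $v$ with $0\leq v<n$ and
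\[
\log\|\Phi(n,v)\|\geq\Lambda(n-v)+4\lambda_0n.
\]
\end{lemma}
\begin{proof}
Since $0\in E_l$, a point $i\alpha$ with $0<i<m_l$ lies in none of the sets $E_l$ and $E_l\pm m_l\alpha$. By Lemma~\ref{lemma.conv}, $C(i\alpha)=C^{(k)}(i\alpha)$ for $0<i<m_{k+1}$. Hence
\begin{equation}\label{eq.exact}
\Phi(v,u)=W_k(v\alpha)\,D\Big(\prod_{i=u}^{v-1}g_k(i\alpha)\Big)W_k(u\alpha)^{-1},\quad1\leq u<v\leq m_{k+1}.
\end{equation}
With \eqref{eq.Pi} at $x=0$, this gives $\log\|\Phi(m_{k+1},1)\|\geq0.9(m_{k+1}-1)-10a_k$. Therefore $\Lambda\geq0.8$.

Next, put $u_k=n_k-a_k/2$ and $v_k=n_k+a_k/2+1$. Let $g$, $\tilde g$, $\tau$ and $\Pi_\pm$ be the values at $n_k\alpha$ of $g_k$, $g_{k-1}$, $\tau_k$ and $\Pi^\pm_{k,a_k/2}$. By \eqref{eq.exact}, $\Phi(v_k,u_k)=W_{k-1}(v_k\alpha)\,G\,W_{k-1}(u_k\alpha)^{-1}$, where
\begin{align*}
G&=V(\tau/\Pi_+^2)\,D(\Pi_+g\Pi_-)\,U(-\tau/\Pi_-^2)\\
&=\begin{pmatrix}g\Pi_+\Pi_-&-g\tau\Pi_+/\Pi_-\\ g\tau\Pi_-/\Pi_+&(1/g-g\tau^2)/(\Pi_+\Pi_-)\end{pmatrix}.
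\end{align*}
Here $g=\tilde ge^{-a_k}\leq e^{1-a_k}$ and $g\tau=1-g/\tilde g\in(0,1)$. Moreover,
\[
0<1/g-g\tau^2=(2-g/\tilde g)/\tilde g\leq2e^{0.02a_k},
\]
and $e^{0.45a_k}\leq\Pi_\pm\leq e^{0.5a_k}$ by \eqref{eq.Pi}. So each entry of $G$ has modulus at most $e^{0.05a_k}$, and
\[
\|\Phi(v_k,u_k)\|\leq2e^{10a_{k-1}+0.05a_k}\leq e^{0.2a_k}.
\]
By the definition of $\Lambda$, $\log\|\Phi(u_k,0)\|\leq\Lambda u_k+o(a_k)$. Since $v_k-u_k>a_k$ and $\Lambda\geq0.8$, we deduce that
\begin{equation}\label{eq.dip}
\log\|\Phi(v_k,0)\|\leq\Lambda v_k-0.6a_k+o(a_k).
\end{equation}

Now let $n\to\infty$ along a sequence on which $n^{-1}\log\|\Phi(n,0)\|\to\Lambda$. Choose $k$ with $v_k<n\leq v_{k+1}$. Then $n\leq21m_{k+1}=2.1\cdot10^5a_k$. By \eqref{eq.dip}, for large $n$ in the sequence,
\[
\log\|\Phi(n,v_k)\|\geq\log\|\Phi(n,0)\|-\log\|\Phi(v_k,0)\|\geq\Lambda(n-v_k)+0.5a_k.
\]
As $0.5a_k\geq4\lambda_0n$, the lemma follows.
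\end{proof}

When $\nu=1$, Lemma~\ref{lemma.orbit} and \eqref{eq.furman} give $L(C)\geq\Lambda+4\lambda_0$. So the conclusion of Theorem~\ref{theorem.key} also fails in $G^s$ for every $s>2$ and every $\alpha$ of Roth type.

\subsection{Proof of part (a)}
Each $C^{(k)}$ is homotopic to a constant, being a product of shears and a positive diagonal matrix. Hence so is the uniform limit $C$. In its Iwasawa decomposition, the rotation angle therefore lifts to a real function on $\T^\nu$. Thus
\[
C(x)=e^{f_3(x)Z_3}e^{f_2(x)Z_2}e^{f_1(x)Z_1},\qquad f_1,f_2,f_3\in G^s(\T^\nu;\R),
\]
where
\[
Z_1=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad Z_2=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad Z_3=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
For $i=1,2,3$, choose $b_i\in G^s(\R)$ with integral one and support in $((i-1)/3,i/3)$. Define
\[
F(t,y)=-(\Lambda+\lambda_0)I+\sum_{i=1}^3b_i(t)f_i(y-t\alpha)Z_i,\quad0\leq t\leq1.
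\]
This is constant near $t=0$ and $t=1$, so it extends periodically to a function in $G^s(\T^{1+\nu})$. Let $A(t)=F(t,t\alpha)$. Solving \eqref{eq.ode} on each third of $[n,n+1]$ gives $\Psi(n+1,n)=e^{-\Lambda-\lambda_0}C(n\alpha)$. Hence
\begin{equation}\label{eq.PsiPhi}
\Psi(n,v)=e^{-(\Lambda+\lambda_0)(n-v)}\Phi(n,v)
\end{equation}
for integers $n>v\geq0$. As $A$ is bounded, $\lambda(A)=-\lambda_0$.

\subsection{Proof of part (b)}
Let $n$ and $v$ be as in Lemma~\ref{lemma.orbit}. By \eqref{eq.PsiPhi}, there is a deterministic unit vector $y$ with $\|\Psi(n,v)^Ty\|\geq e^{3\lambda_0n}$. Since $A$ is bounded, $\|\Psi(n,u)^Ty\|\geq e^{3\lambda_0n}/K$ for $u\in[v,v+1]$. By \eqref{eq.voc}, $\langle y,X(n)\rangle$ is normally distributed, with variance
\[
\int_0^n\|\sigma(u)^T\Psi(n,u)^Ty\|^2\,du\geq ce^{-2\lambda_0n}\int_v^{v+1}\|\Psi(n,u)^Ty\|^2\,du\geq e^{4\lambda_0n}/K.
\]
Whatever its mean, its density is at most $Ke^{-2\lambda_0n}$. Therefore
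\[
\mathbb P\left[\|X(n)\|\leq e^{\lambda_0n}\right]\leq Ke^{-\lambda_0n}.
\]
By the Borel--Cantelli lemma, almost surely $\|X(n)\|>e^{\lambda_0n}$ for all but finitely many of these $n$. This proves (b). Finally, $\sigma(t)=e^{-\lambda_0t}I$ has $\sum_n\theta_n<+\infty$, so $S(\epsilon)$ is finite for every $\epsilon>0$, and statement (A) fails. \qed

\end{document}
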